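# When Does the Minimax Estimator of a Bounded Normal Mean Dominate Maximum Likelihood?

Claude

*Autonomous unpublished manuscript*

Suppose the mean of a $p$-variate normal distribution with identity covariance lies in a ball of radius $m$. Under squared error loss the minimax estimator is known to dominate the maximum likelihood estimator if $m\le\sqrt p$. We show that the true range grows linearly with $p$. In every dimension dominance holds for $m\le\kappa p-3$, where $\kappa=0.4785\ldots$. For all sufficiently large $p$ it holds if and only if $m\le m_p$, where $m_p=\kappa p+\kappa'p^{1/3}+O(1)$ and $\kappa'\approx5.63$. If $p\ge9$ then, whatever the radius, the risk of the minimax estimator nowhere on the ball exceeds that of the maximum likelihood estimator by as much as $0.9$.

*Key words and phrases.* Minimax, bounded normal mean, maximum likelihood, dominance.

## 1. Introduction

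When a normal mean is known to lie in a ball, the two natural estimators are the minimax estimator and the maximum likelihood estimator (MLE). We ask how large the ball can be before the first ceases to dominate the second.

Casella and Strawderman (1981) treated the interval $[-m,m]$. They found the minimax estimator for $m\le1.0567$ and proved that it dominates the MLE for $m<1$. They observed numerically that, for $m$ near 1, its largest risk lies below the *smallest* risk of the MLE. For the wider intervals they examined, the two risk functions cross.

In $p$ dimensions Berry (1990) showed that the uniform prior on the boundary is least favorable for small balls. Marchand and Perron (2001, 2002) proved that its Bayes rule dominates the MLE and is minimax whenever $m\le\sqrt p$. Other rules have also been compared with the MLE. Fourdrinier and Marchand (2010) studied uniform priors on spheres, and Kortbi and Marchand (2012) showed that the truncated linear minimax rule dominates the MLE in a large $p$ framework. For the minimax estimator itself, the dominance results known to us are confined to radii of order $\sqrt p$, where it has an explicit form.

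We show that dominance persists up to radii of order $p$, and that for large $p$ there is a single critical radius, which we locate to within a bounded error. An explicit form of the estimator is not needed. The reason is that the inequality observed by Casella and Strawderman, between the largest risk of one estimator and the smallest risk of the other, holds for large $p$ all the way from $\sqrt p$ to the critical radius.

Section 2 fixes notation. Section 3 gives a sufficient condition for dominance at finite $p$. Section 4 determines the critical radius, and Section 5 bounds what can be lost beyond it.

## 2. Notation

Let $x\sim N_p(\theta,I)$ with $\lambda=\|\theta\|\le m$, and let $R(\theta,\delta)=E_\theta\|\delta(x)-\theta\|^2$. One estimator *dominates* another if its risk is nowhere larger on the ball and somewhere smaller. Write
$$z=x-\theta,\quad r=\|x\|,\quad \omega=x/r,\quad n=p-1,\quad M=\sqrt{m^2+p}.$$

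The MLE is $u_m(x)=x-Y\omega$, where $Y=(r-m)_+$. Expanding $\|z-Y\omega\|^2$ shows that its saving over $x$ is
$$G(\lambda,m)=p-R(\theta,u_m)=E\big[Y^2+2Y(m-\langle\theta,\omega\rangle)\big].\tag{2.1}$$

Since the ball is compact, there is a least favorable prior (Wald, 1950), and by averaging over rotations we may take it spherically symmetric. Its Bayes rule $\delta_m$ is the minimax estimator, unique up to null sets. The risk of $\delta_m$ is at most the minimax risk $\rho(m)$, with equality on the support of the prior. Put $S(m)=p-\rho(m)$. The function $\rho$ is continuous, since $\rho(m)$ is nondecreasing and, by rescaling the data and adding noise, $\rho(m)/m^2$ is nonincreasing.

Let $j$ be the first positive zero of the Bessel function $J_{p/2-1}$. We use the standard bounds
$$p^2/M^2\le S(m)\le 4j^2/m^2.\tag{2.2}$$
The first is given by the linear rule $(m^2/M^2)x$. The second is the argument of Bickel (1981). By Brown's (1971) identity, the Bayes risk of a prior is $p-\mathcal I(f)$, where $\mathcal I(f)$ is the Fisher information of the marginal density. This is at most the Fisher information of the prior, which is $4j^2/m^2$ when the prior density is the square of the first Dirichlet eigenfunction of the ball.

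We also need the expansion (Abramowitz and Stegun, 1964, 9.5.14)
$$2j=p+2^{1/3}a\,p^{1/3}+O(1),\tag{2.3}$$
where $-a=-2.3381\ldots$ is the largest zero of the Airy function.

Finally, let $\zeta$ be standard normal, with density $\phi$ and distribution function $\Phi=1-\bar\Phi$. Put
$$\psi(y)=E(y+\zeta)_+=y\Phi(y)+\phi(y),$$
so that $\psi(y)=y+\psi(-y)$ and $E(y+\zeta)_+^2=y\psi(y)+\Phi(y)$. For $y\ge0$ define
$$K(y)=\Phi(y)+3y\psi(-y),\qquad F(y)=y^2-K(y),\qquad \Psi(y)=\Phi(y)+3y\psi(y)=4y^2-F(y).$$

## 3. A sufficient condition for dominance

The object of this section is Theorem 3.1. Two lemmas precede it, the first of which defines $\kappa$.

**LEMMA 3.1.** *The function $F$ is strictly convex, $F'>0$ on $[1,\infty)$, and $F$ has a unique zero $\mu_0$, which lies in $(1.044,1.045)$. Moreover $K$ decreases on $[\mu_0,\infty)$, and $K(y)-y^2/2<0.88$ for all $y\ge0$.*

**REMARK.** We set $\kappa=1/(2\mu_0)$. Numerically $\mu_0\approx1.04478$, $\kappa\approx0.47857$ and $F'(\mu_0)\approx2.093$. The numerical values used in the proofs can be read from normal tables.

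**PROOF.** We have $K'=4\phi-6y\bar\Phi$ and $K''=2y\phi-6\bar\Phi<1/2$. Hence $F$ and $y^2/2-K$ are strictly convex. The first assertions follow from $F(0)=-1/2$, $F(1.044)\approx-0.0016$, $F(1.045)\approx0.0005$ and $F'(1)\approx1.98$.

The ratio $y\bar\Phi(y)/\phi(y)=\int_0^\infty e^{-v-v^2/2y^2}dv$ is increasing, and at $1.044$ it is $0.669\ldots>2/3$. So $K'<0$ from that point on.

At $y=1/2$ the concave function $K-y^2/2$ has value $0.863\ldots$ and slope $-0.017\ldots$. Its tangent there gives the last assertion. □

**LEMMA 3.2.** *Let $p\ge9$ and $m\ge\sqrt p$, and put $c=m/M$ and $y_0=M-m$. Then for all $\|\theta\|\le m$,*
$$\rho(m)-R(\theta,u_m)<K(y_0)-c^2y_0^2.\tag{3.1}$$

**PROOF.** Put $b=\sqrt{\lambda^2+p}$ and $y=b-m$. We first show that
$$G(\lambda,m)\le H(y):=\Phi(y)+\psi(y)\Big(\frac{2p}{m+y}-y\Big).\tag{3.2}$$

Given $r$, the direction $\omega$ has a von Mises–Fisher distribution. Amos (1974) proved that the modified Bessel functions satisfy
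$$\frac{I_{\nu+1}(v)}{I_\nu(v)}\ge \frac{v}{\nu+1+\sqrt{v^2+(\nu+1)^2}},\qquad \nu\ge0.$$
Hence
$$E[\langle\theta,\omega\rangle\mid r]=\lambda\frac{I_{p/2}(\lambda r)}{I_{p/2-1}(\lambda r)}\ \ge\ \sqrt{\lambda^2+\frac{p^2}{4r^2}}-\frac p{2r}.$$
As a function of $1/r$ the right side is convex, with slope in $[-p/2,0]$. At $r=b$ it equals $b-p/b$. It is therefore at least $b-p/b-\gamma(1/r-1/b)$ for some $\gamma\in[0,p/2]$. By (2.1), $G(\lambda,m)\le E\,\Gamma(Y)$, where
$$\Gamma(v)=v^2+2v\Big(\frac pb-y\Big)+2\gamma\Big(\frac v{m+v}-\frac vb\Big),\qquad v\ge0.$$
We have $\Gamma(0)=0$, $\Gamma(v)\ge v^2+2v(m-\lambda)\ge0$ and $\Gamma''\ge2-2p/m^2\ge0$. Thus $\Gamma((r-m)_+)$ is a convex nondecreasing function of $r$.

Now $r$ is a 1-Lipschitz function of $z$, so $Eh(r-Er)\le Eh(\zeta)$ for every convex $h$. (This is classical. By the Clark–Ocone formula $r-Er$ is the terminal value of a continuous martingale with quadratic variation at most 1. It is thus a Brownian motion at a stopping time bounded by 1, and Jensen's inequality applies.) Since $Er\le b$, we get $G(\lambda,m)\le E\,\Gamma(\tilde Y)$ with $\tilde Y=(y+\zeta)_+$.

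By concavity and $\psi(y)\ge y$,
$$E\frac{\tilde Y}{m+\tilde Y}\le\frac{\psi(y)}{m+\psi(y)}\le\frac{E\tilde Y}{b}.$$
So the term in $\gamma$ may be dropped, and what remains is (3.2).

Next we show that $H$ increases on $[\sqrt p-m,\,y_0]$, which is the range of $y$. With $b=m+y$,
$$H'(y)=\frac{2p\,\Phi(y)}{b^2}\Big[b-\frac{yb^2}p-\frac{\psi(y)}{\Phi(y)}\Big]=\frac{2p\,\Phi(y)}{b^2}\Big[m-\frac{yb^2}p-\frac{\phi(y)}{\Phi(y)}\Big].$$
For $y\le0$ the first bracket is positive, since $b\ge3$ and $\psi(y)/\Phi(y)\le\psi(0)/\Phi(0)<0.8$. For $0\le y\le y_0$ we have $\phi/\Phi<0.8$ and, as $c^2\ge1/2$,
$$\frac{yb^2}p\le\frac{y_0M^2}p=\frac m{c(1+c)}<0.83\,m.$$
This makes the second bracket positive if $m\ge5$. It does so also if $y\ge1/2$, for then $\phi/\Phi<0.51\le0.17m$. In the remaining case $yb^2/p\le5.5^2/18<1.7$ while $m\ge3$, and the bracket is again positive.

Finally, $p/M=(1+c)y_0$. Hence by (2.2),
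$$\rho(m)-R(\theta,u_m)\le H(y_0)-p^2/M^2=\Phi(y_0)+(1+2c)y_0\psi(-y_0)-c^2y_0^2.$$
Since $c<1$, this proves (3.1). □

**THEOREM 3.1.** *If $m\ge\sqrt p$ and*
$$m+\frac{3p}{4m}\le\kappa p,\tag{3.3}$$
*then*
$$\max_{\|\theta\|\le m}R(\theta,\delta_m)<\min_{\|\theta\|\le m}R(\theta,u_m).\tag{3.4}$$
*Consequently, for every $p\ge1$, $\delta_m$ dominates $u_m$ whenever $0<m\le\max\{\sqrt p,\ \kappa p-3\}$.*

**PROOF.** The left side of (3.3) increases for $m\ge\sqrt p$, so the hypotheses force $1.75\sqrt p\le\kappa p$, that is, $p\ge14$. Thus Lemma 3.2 applies. Since $mM\le m^2+p/2$,
$$cy_0=\frac{pm}{M^2+mM}\ge\frac{p}{2\{m+3p/(4m)\}}\ge\mu_0.$$
In particular $y_0\ge\mu_0$, and Lemma 3.1 gives $K(y_0)\le K(\mu_0)=\mu_0^2\le c^2y_0^2$. Now (3.4) follows from (3.1).

If $\sqrt p<m\le\kappa p-3$ then $p\ge15$, so $p\le4(\kappa p-3)$. Hence (3.3) holds at $\kappa p-3$, and therefore at $m$. The range $m\le\sqrt p$ is the result of Marchand and Perron (2001, 2002) quoted in Section 1. □

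Table 1 compares the two ranges.

**TABLE 1.** *Radii up to which dominance is guaranteed, rounded down.*

| $p$ | 15 | 20 | 50 | 100 | 1000 |
|---|---|---|---|---|---|
| $\sqrt p$ | 3.8 | 4.4 | 7.0 | 10.0 | 31.6 |
| Condition (3.3) | 4.8 | 7.5 | 22.2 | 46.2 | 476.9 |

## 4. The critical radius

We now show that $\kappa$ cannot be improved and that, for large $p$, dominance is lost exactly once as $m$ grows. It is lost on the boundary of the ball, for the following reason.

**LEMMA 4.1.** *If $\|\theta\|=m$ then $R(\theta,\delta_m)=\rho(m)$ and $R(\theta,u_m)\le p-1/2$.*

**PROOF.** The risk of $\delta_m$ is continuous and depends only on $\lambda$. If it were below $\rho(m)$ on the boundary, the least favorable prior would be supported in a smaller ball. Its translate by a small vector $v\ne0$ would then also be least favorable, with Bayes rule $\delta_m(x-v)+v$. By uniqueness $\delta_m(x)=\delta_m(x-v)+v$, which is impossible because $\delta_m$ is bounded.

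Now let $\theta=me_1$, $d=u_m(x)-\theta$ and $z'=z-(z_1)_+e_1$. Since $u_m$ is the projection on a convex set containing $\theta$, and $d_1\le0$, we have
$$\|d\|^2\le\langle z,d\rangle\le\langle z',d\rangle.$$
Hence $E\|d\|^2\le E\|z'\|^2=p-1/2$. □

**THEOREM 4.1.** *For every $p\ge1$, $\delta_m$ does not dominate $u_m$ if $m>2\sqrt2\,j$.*

**PROOF.** By (2.2), $\rho(m)>p-1/2$. Apply Lemma 4.1. □

In view of (2.3) and Theorems 3.1 and 4.1, for large $p$ it remains to study the range
$$p/3\le m\le2p,\qquad\text{that is,}\qquad \mu:=\frac p{2m}\in[1/4,\,3/2].\tag{4.1}$$
In the next three lemmas $p\to\infty$, and all error terms are uniform over (4.1). We write $\|\cdot\|_q$ for the $L^q$ norm.

**LEMMA 4.2.** *In the range (4.1),*
$$G(m,m)=\Psi(\mu)+O(1/p),\qquad m\frac d{dm}G(m,m)=-\mu\Psi'(\mu)+o(1).\tag{4.2}$$
*For large $p$, the function $G(\cdot,m)$ is not constant on $[0,m]$ and attains its maximum there at $\lambda=m$.*

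**PROOF.** Let $\theta=me_1$ and put
$$\zeta=z_1,\quad W=\sum_{i\ge2}z_i^2,\quad \xi=\frac W{2m},\quad t=r-m,\quad D=m(1-\omega_1).$$
Then (2.1) reads $G(m,m)=E[t_+^2+2t_+D]$. With $\eta=r-x_1=W/(r+x_1)$ we have
$$t=\zeta+\eta,\qquad \eta-\xi=-\frac{\xi(t+\zeta)}{r+x_1},\qquad D-\eta=-\frac{t\eta}r.$$
If $|\zeta|\le m/2$ then $r\ge x_1\ge m/2$ and $0\le\eta\le2\xi$. The complementary event has probability at most $2e^{-m^2/8}$, and always $|t|\le\|z\|$ and $0\le D\le2m$. Since $\xi$ has bounded moments, for every fixed $q$,
$$\|t-\zeta-\xi\|_q+\|D-\xi\|_q=O(1/p).\tag{4.3}$$
Thus
$$G(m,m)=E[(\zeta+\xi)_+^2+2\xi(\zeta+\xi)_+]+O(1/p)=E\Psi(\xi)+O(1/p).$$
Now $\Psi''$ is bounded, $E\xi=\mu+O(1/p)$ and $\operatorname{Var}\xi=O(1/p)$. This gives the first formula in (4.2).

Differentiate (2.1) under the expectation, with $\theta=\lambda e_1$ and $z$ fixed. On $\{r>m\}$ we have $\partial_\lambda r=\omega_1$ and $\partial_\lambda\omega_1=(1-\omega_1^2)/r$. At $\lambda=m$ this gives
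$$\partial_\lambda G=2E\big[D\{\omega_1-t(1+\omega_1)/r\};\,t>0\big],\qquad \partial_mG=-2E[D;\,t>0].$$
Adding,
$$m\frac d{dm}G(m,m)=-2E\big[D^2+Dt(1+\omega_1)m/r;\ t>0\big].$$
By (4.3), $t-\zeta-\mu$, $D-\mu$, $\omega_1-1$ and $m/r-1$ tend to zero in probability, and the integrands have bounded second moments. Hence the last display equals
$$-2\mu^2\Phi(\mu)-4\mu\psi(\mu)+o(1)=-\mu\Psi'(\mu)+o(1).$$
In the same way $\partial_\lambda G=2\mu\Phi(\mu)+o(1)$ at $\lambda=m$, and this is positive for large $p$.

To locate the maximum we count sign changes, as in Casella and Strawderman (1981). By Stein's (1981) identity, $G(\lambda,m)=E\,U(r)$, where $U=0$ on $[0,m]$ and
$$U(r)=2+2n(1-m/r)-(r-m)^2,\qquad r>m.$$
The last expression is concave, so for every $\ell>0$ the set $\{U>\ell\}$ is an interval. The noncentral chi densities are totally positive in $(\lambda,r)$. By the variation diminishing theorem (Karlin, 1968, Chapter 5), $G(\cdot,m)-\ell$ therefore has at most two sign changes, and if it has two their order is $-+-$.

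Suppose $G(\lambda_0,m)>G(m,m)$ for some $\lambda_0<m$. Since $G$ and $\partial_\lambda G$ are positive at $\lambda=m$, some $\lambda_1\in(\lambda_0,m)$ has $0<G(\lambda_1,m)<G(m,m)$. A level $\ell$ between these two values gives the signs $+-+$ at $\lambda_0,\lambda_1,m$, a contradiction. □

For fixed $p$ and $m\to\infty$, the upper bound in (2.2) is asymptotically exact (Bickel, 1981; see also Levit, 1980). We need the same fact when $m$ and $p$ are comparable. We use Bickel's estimator inside a sphere and continue it in the manner of the MLE.

**LEMMA 4.3.** *In the range (4.1), $S(m)=4j^2/m^2+O(1/p)$.*

**PROOF.** Let $k=j/(M+5)$ and $g(r)=r^{1-p/2}J_{p/2-1}(kr)$. Then $g>0$ on $[0,M+5)$ and $g''+ng'/r=-k^2g$. Put
$$s(r)=-2g'(r)/g(r)\quad(r\le M),\qquad s(r)=s(M)+r-M\quad(r>M).$$
By Stein's identity the rule $x-s(r)\omega$ has risk $p+E[s^2-2s'-2ns/r]$. For $r<M$ the integrand equals $-4k^2$.

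For $r=M+y>M$ it equals $(s-n/r)^2-n^2/r^2-2$. This is at most $-4k^2+Q(y)$, where $w_0=s(M)-n/M$ and
$$Q(y)=\Big\{|w_0|+\Big(1+\frac n{M^2}\Big)y\Big\}^2+\frac{2n^2y}{M^3}+4k^2-\frac{n^2}{M^2}-2.$$

The function $\chi=r^{n/2}g$ vanishes at $M+5$ and satisfies
$$\chi''=-\Big(k^2-\frac{n(n-2)}{4r^2}\Big)\chi.$$
By (2.3) the coefficient tends to zero uniformly on $[M,M+5]$. Hence $w_0=-2\chi'(M)/\chi(M)\to2/5$, and the coefficients of $Q$ tend to those of $(2/5+y)^2-2$.

Let $h(r)=Q(r-M)1_{\{r>M\}}$. When $\lambda=m$, (4.3) and $M-m=\mu+o(1)$ show that $r-M-\zeta\to0$ in $L^2$. Therefore
$$Eh(r)\to\tfrac12\big(\tfrac4{25}-1\big)+\tfrac45\phi(0)<0.$$
For large $p$ the function $h$ changes sign once, from negative to positive. As $r$ has monotone likelihood ratio in $\lambda$, it follows that $Eh(r)\le0$ for all $\lambda\le m$.

Thus $S(m)\ge4k^2$. Since $M+5=m+O(1)$, the lemma follows from (2.2). □

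Lemmas 4.2 and 4.3 confine any crossing of $\rho(m)$ and $p-G(m,m)$ to an interval of bounded length. To show that there is only one crossing we must control the slope of $\rho$. Let $D_+$ denote the lower right Dini derivative.

**LEMMA 4.4.** *In the range (4.1), $m\,D_+\rho(m)\ge8\mu^2-o(1)$.*

**PROOF.** Let $\theta$ have the least favorable prior, let $f_t$ be the density of $\theta+\sqrt t\,z$, and put $f=f_1$. Expectations are now over both $\theta$ and $z$.

The law of $\alpha\theta$ is a prior on the ball of radius $\alpha m$, so Brown's identity gives
$$\rho(\alpha m)\ge p-\alpha^{-2}\mathcal I(f_{\alpha^{-2}}),$$
with equality at $\alpha=1$. The derivative of $\mathcal I(f_t)$ at $t=1$ is $-\mathcal J$, where $\mathcal J=E\|\nabla^2\log f(x)\|^2$ in the Hilbert–Schmidt norm (see Villani, 2000). Hence
$$m\,D_+\rho(m)\ge2S(m)-2\mathcal J.$$
By (2.2) and (2.3), $S(m)=4\mu^2+o(1)$. It remains to show that $\mathcal J\to0$.

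Write $\nabla\log f=-s(r)\omega$, so that
$$S(m)=Es^2,\qquad \mathcal J=E(s')^2+nE(s/r)^2.$$
The density of $r$ has logarithmic derivative $-w$, where $w=s-n/r$. Therefore
$$Eh'(r)=E[w(r)h(r)]\tag{4.4}$$
for smooth $h$ such that $h$ and $h'$ have polynomial growth. In particular $E[rs]=p$.

Put $\beta=p/M^2$ and $e(r)=s(r)-\beta r$. Since $Er^2\le M^2$,
$$Ee^2\le S(m)-p^2/M^2\to0.\tag{4.5}$$

Let $T=\langle z,\omega\rangle-n/r$. Differentiating $\log f$ along a ray gives
$$w=E[T\mid x],\qquad s'=1-\operatorname{Var}(T\mid x),\qquad s''=E[(T-w)^3\mid x].\tag{4.6}$$
We claim that $\|T\|_6$ is bounded. Given $\theta$, the variable $rT=\langle\theta,z\rangle+\|z\|^2-n$ has $L^{12}$ norm $O(\sqrt{\lambda^2+p})$. Also
$$\|1/r\|_{12}=O\big(1/\sqrt{\lambda^2+p}\big).$$
To see this, write $r^2=(\lambda+\zeta)^2+W$ with $W\sim\chi^2_n$ independent of $\zeta$. Use $r^2\ge W$ and $EW^{-6}=O(p^{-6})$, and, when $\lambda^2>p$, use $r\ge\lambda/2$ on $\{|\zeta|\le\lambda/2\}$. Hölder's inequality proves the claim.

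By (4.6), $\|w\|_6$, $\|s'\|_3$ and $\|s''\|_2$ are then bounded. Taking $h=es'$ in (4.4) and using $s'\le1$, we obtain
$$E(s')^2=\beta Es'+E[e\,(ws'-s'')]\le\beta+O(\|e\|_2)\to0.$$

For the other term of $\mathcal J$, note that $s(0)=0$ and $|s'|\le1+m^2$, so $|e/r|\le2+m^2$. Splitting at $r=\sqrt p/2$,
$$nE(s/r)^2\le2n\beta^2+8Ee^2+2n(2+m^2)^2P(\chi_p^2<p/4).$$
This tends to zero by (4.5), because $\beta=O(1/p)$ and the probability is exponentially small. □

We can now prove the main result.

**THEOREM 4.2.** *For all sufficiently large $p$ there is a number $m_p$ such that $\delta_m$ dominates $u_m$ if and only if $0<m\le m_p$. The stronger inequality (3.4) holds for $\sqrt p\le m<m_p$, while for $m>m_p$ the MLE has the smaller risk at every boundary point. As $p\to\infty$,*
$$m_p=\kappa p+\kappa'p^{1/3}+O(1),\qquad \kappa'=\frac{2^{7/3}a}{F'(\mu_0)}\approx5.63.$$

**PROOF.** For large $p$, Theorem 3.1 covers $m\le p/3$ and the proof of Theorem 4.1 covers $m\ge2p$. In the range (4.1) put
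$$\Delta(m)=G(m,m)-S(m).$$
By Lemma 4.1, $\Delta(m)$ is the risk of $\delta_m$ minus that of $u_m$ on the boundary. By Lemma 4.2 it is also the largest risk of $\delta_m$ minus the smallest risk of $u_m$, and the risk of $u_m$ is not constant. Hence $\delta_m$ dominates $u_m$ if and only if $\Delta(m)\le0$, and (3.4) holds if $\Delta(m)<0$.

Lemmas 4.2–4.4 and (2.3) give
$$\Delta(m)=-F(\mu)-2^{10/3}a\,\mu^2p^{-2/3}+O(1/p),\tag{4.7}$$
$$m\,D_+\Delta(m)\ge8\mu^2-\mu\Psi'(\mu)-o(1)=\mu F'(\mu)-o(1).\tag{4.8}$$
By Lemma 3.1, $F<0$ on $[1/4,1]$ and $F(3/2)>0$. So for large $p$ we have $\Delta>0$ on $[p/2,2p]$ and $\Delta(p/3)<0$.

On $[p/3,p/2]$ we have $\mu\ge1$, so (4.8) shows that the continuous function $\Delta$ is strictly increasing there. It therefore has a unique zero $m_p$, with the stated properties.

Put $\mu=p/(2m_p)$ in (4.7). Since $F'\ge F'(1)>0$ on $[1,3/2]$, we get first $\mu-\mu_0=O(p^{-2/3})$ and then
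$$\mu=\mu_0-\frac{2^{10/3}a\,\mu_0^2}{F'(\mu_0)}\,p^{-2/3}+O(1/p).$$
Inverting gives the expansion of $m_p$. □

The theorem has a simple reading. The quantity $S(m)$ is the reduction in minimax risk obtained by knowing the bound, and $S(m_p)\to4\mu_0^2\approx4.37$. In high dimensions, then, the minimax estimator dominates the MLE as long as the bound is worth a little more than the variance of four coordinates.

## 5. Beyond the critical radius

The plots of Casella and Strawderman suggest that in one dimension the minimax estimator gives up little after the risk functions cross. We show that what it gives up stays bounded as the dimension grows. Let
$$L_p=\sup_{m>0}\ \max_{\|\theta\|\le m}\{R(\theta,\delta_m)-R(\theta,u_m)\}.$$

**THEOREM 5.1.** *For $p\ge9$, $L_p<0.9$. As $p\to\infty$, $L_p\to-\min F\approx0.775$.*

**PROOF.** For $m\le\sqrt p$ the difference in risks is not positive. For $m\ge\sqrt p$, Lemma 3.2 bounds it by $K(y_0)-c^2y_0^2$. Since $c^2\ge1/2$, this is less than $0.88$ by Lemma 3.1.

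If $y_0\ge2$ the bound is negative, since $K(y_0)\le\mu_0^2<2$. If $y_0\le2$, then $1-c^2=(1+c)^2y_0^2/p\le16/p$, and the bound is at most $-F(y_0)+64/p$. Hence $\limsup L_p\le-\min F$.

Since $F'(1/4)<0<F'(1)$, the minimum of $F$ is attained at a point $\mu_1\in(1/4,1)$; numerically $\mu_1\approx0.360$. Taking $m=p/(2\mu_1)$ in (4.7) gives $\liminf L_p\ge-\min F$. □

Two matters are left open. Our proof that the radii of dominance form an interval applies only to sufficiently large $p$, and we have not computed how large. For $p\le13$, Theorem 3.1 does not extend the range $m\le\sqrt p$.
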